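# The cost of superfluous constraints for predictor-corrector methods on a polytope

Claude

*Autonomous unpublished manuscript*

We determine how much redundant constraints can slow down the predictor-corrector methods that follow the logarithmic central path in Euclidean neighbourhoods. Fix a full-dimensional polytope, and consider all its descriptions by $m$ inequalities and all cost vectors. In the worst case, the Mizuno–Todd–Ye method needs $\Theta(m^{1/4})$ iterations to halve the duality gap, whereas the classical bound is $O(m^{1/2})$. With a Taylor predictor of fixed order $r$ the worst case is $\Theta(m^{1/(2r+2)})$, and with order $\lceil\log m\rceil$ it is at most polylogarithmic in $m$. The constants depend on the dimension, the number of facets and, for fixed order, on $r$. For fixed dimension and order, and large $m$, we also find the worst-case dependence on the number of facets, up to a power of its logarithm.

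**Key Words:** linear inequality systems, linear programming, excess of information, redundancy, central path, interior point methods.

**Mathematics Subject Classifications:** 90C05; 90C51; 90C60

## 1 Introduction

Let $F\subset\mathbb R^n$ be a polytope with nonempty interior and $k$ facets. A *description* of $F$ is a finite system $\sigma=\{a_t'x\ge b_t,\ t\in T\}$ with solution set $F$ which does not contain the inequality $0_n'x\ge0$. Repetitions are allowed. We write $m:=|T|$ and $s_t(x):=a_t'x-b_t$. Each $c\in\mathbb R^n$ gives the dual pair

$$P(c):\ \min\ c'x\ \text{ s.t. } s(x)\ge0,\qquad D(c):\ \max\ \sum_{t\in T}\lambda_tb_t\ \text{ s.t. } \sum_{t\in T}\lambda_ta_t=c,\ \lambda\ge0 .$$

Only $k$ of the $m$ constraints are needed. By the results of Goberna, Jornet and Molina [7], deleting a redundant constraint changes neither the primal optimal set nor the two optimal values, for any $c$, and its dual variable is extraneous. If the constraint is *strongly redundant* (here, if its slack is positive on $F$), it is superfluous in all the senses studied in [7]. One motivation for that study is the effect of such information on numerical methods. Our purpose is to measure this effect for a classical family of interior point methods.

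Operations on vectors are componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. For a feasible pair $(x,\lambda)$ with $s(x)>0$ and $\lambda>0$, put

$$\mu:=s(x)'\lambda/m,\qquad \omega:=s(x)\lambda/\mu .$$

Thus $m\mu$ is the duality gap. Let $\mathcal N(\beta)$ be the set of such pairs with $\|\omega-\mathbf 1\|\le\beta$. An iteration of the *predictor-corrector method of order* $r\ge1$ starts at $(x,\lambda)\in\mathcal N(1/4)$ and has two parts.

- *Predictor.* Let $(x(\alpha),\lambda(\alpha))$, $\alpha<1$, be the curve of strictly feasible pairs with $s(x(\alpha))\lambda(\alpha)=(1-\alpha)s(x)\lambda$. Follow its Taylor polynomial of degree $r$ from $\alpha=0$ for as long as it stays in $\mathcal N(1/2)$. If $\alpha$ reaches 1, stop at an optimal pair.
- *Corrector.* Take one Newton step towards the feasible pair with $\omega=\mathbf 1$ and the current value of $\mu$.

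The gap is a linear function of the feasible pair, so $\mu$ is multiplied by exactly $1-\alpha$ along the predictor arc. The corrector preserves $\mu$ and returns to $\mathcal N(1/4)$ ([12]). The case $r=1$ is the method of Mizuno, Todd and Ye [12]. The higher Taylor coefficients solve linear systems with the same matrix as the first one (see [13]).

We denote by $I_r(F,m)$ the largest number of iterations needed to halve $\mu$, over all descriptions of $F$ with $m$ inequalities, all $c$, and all starting points in $\mathcal N(1/4)$. We denote by $\Delta(F)$ the least number of simplices whose union is $F$. The letter $C$ stands for positive absolute constants, which may change between occurrences, and $C_r$, $C_n$, $C_{n,r}$ for constants that depend only on their subscripts.

**Theorem 1.1** *Let $F\subset\mathbb R^n$ be a full-dimensional polytope with $k$ facets, and let $r\ge1$ and $m\ge2k$. Then:*

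*(i)* $\displaystyle\quad C_r^{-1}\Big(\frac mk\Big)^{\frac1{2r+2}}\le I_r(F,m)\le C_{n,r}\;m^{\frac1{2r+2}}\;k^{\lfloor n/2\rfloor\frac r{r+1}}\,(\log k)^{3n+6}.$

*The lower bound is obtained by adding only strongly redundant constraints to the $k$ facet inequalities.*

*(ii)* $\displaystyle\quad I_r(F,m)\le m^{\frac1{2r+2}}\,\Delta(F)\,(Cn\log m)^{3n+6}.$

*(iii) For every $n\ge2$ and $k\ge C_n$ there is a full-dimensional polytope $F\subset\mathbb R^n$ with at most $k$ facets such that*

$$I_r(F,m)\ge C_{n,r}^{-1}\;m^{\frac1{2r+2}}\;k^{\lfloor n/2\rfloor\frac r{r+1}}\qquad\text{for all } r\ge1 \text{ and } m\ge C_rk^{n+2}.$$

So $I_1(F,m)=\Theta(m^{1/4})$ for every fixed $F$, with no logarithmic factor. For $r\ge\log m$, the bound in (ii) is polylogarithmic in $m$. As the method is primal-dual, the theorem also measures the cost of the extraneous variables of $D(c)$.

The following example indicates where the exponent comes from.

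**Example 1.1** Let $F=[-1,1]$ be described by $1\pm x\ge0$ and $M$ copies of each of the constraints $2\pm x\ge0$, and let $c=M$. For $2\le\mu\le4$, the points of $\mathcal N(1/2)$ satisfy $x=\mu-\sqrt{\mu^2+4}+O(M^{-1/2})$ (see Section 5). A straight line can follow this hyperbola with that accuracy only over a length $O(M^{-1/4})$. By Theorem 1.1, no choice of redundant constraints for any fixed polytope gives a worse order of growth.

The classical literature on redundancy is surveyed in [8]. Deza, Nematollahi, Peyghami and Terlaky [5] showed that redundant constraints can force the central path to visit all the vertices of a Klee–Minty cube. Refinements in [6] and [14] give lower bounds of order $m^{1/2-\varepsilon}$, which nearly match the general upper bound $O(m^{1/2})$. In these constructions the polytope changes with $m$. Theorem 1.1 shows that it has to change, and that its number of facets must grow almost logarithmically (Corollary 4.1).

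The exponent $1/4$ was anticipated in [12] under a nonrigorous probabilistic assumption. Sonnevend, Stoer and Zhao [16] proved the exponents $1/4$ and $3/8$ for special classes of problems by means of a curvature integral. The bounds in terms of condition numbers [15] or straight line complexity [1] do not depend on the accuracy, but contain a factor of at least $m^{1/2}$. Lee and Sidford [9] obtain a polylogarithmic dependence on $m$, with a far better dependence on $n$ than ours, by following a reweighted path. Our results concern the unmodified path. For that path we know of no earlier bound $o(m^{1/2})$ valid for all the descriptions of an arbitrary polytope.

The main step is Proposition 3.1, which says that the central path is, on average, holomorphic on discs of inverse polylogarithmic radius. The algebraic degree of the central curve, used in [3] and [4] to bound its total curvature, grows polynomially with $m$. We replace the curve locally by one of polylogarithmic degree. The idea of combining Taylor approximation with semialgebraic bounds is Yomdin's [17]. Section 4 derives the upper bounds, and Sections 5 and 6 the lower bounds.

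## 2 Preliminaries

A simple $n$-polytope with at most $k$ facets has at most $2k^{\lfloor n/2\rfloor}$ vertices ([10]), and its barycentric subdivision has $n!$ simplices for each vertex. Since $F$ is a limit of such polytopes,

$$\Delta:=\Delta(F)\le 2\,n!\,k^{\lfloor n/2\rfloor}.\tag{1}$$

We fix $T_0\subset T$ containing one index for each facet. By Farkas' Lemma, each $s_t$ is a nonnegative combination of the $s_j$, $j\in T_0$, and the constant 1. Hence, for $y\in\operatorname{int}F$ and $\xi\in\mathbb C^n$,

$$\|\xi\|_y:=\max_{t\in T}\frac{|a_t'\xi|}{s_t(y)}=\max_{j\in T_0}\frac{|a_j'\xi|}{s_j(y)}.\tag{2}$$

Given positive weights $w=(w_t)$ and $\nu\in\mathbb R$, let $x_w(\nu)$ minimize $\nu c'x-\sum_t w_t\log s_t(x)$ on $\operatorname{int}F$, and put $s^w(\nu):=s(x_w(\nu))$. This *weighted central path* is real analytic and is characterized by

$$\sum_{t\in T}\frac{w_t}{s^w_t(\nu)}\,a_t=\nu c.\tag{3}$$

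It does not change if $w$ and $c$ are multiplied by the same positive number. A strictly feasible pair $(x,\lambda)$ satisfies $x=x_\omega(\nu)$ with $\nu=1/\mu$, and its predictor curve is $x(\alpha)=x_\omega(\nu/(1-\alpha))$.

The *tube radius* $\rho_w(\nu)$ is the largest $\rho\le1$ such that $x_w$ extends holomorphically to the disc $|z-\nu|<\rho$ with $\operatorname{Re}x_w(z)\in\operatorname{int}F$. It is a positive 1-Lipschitz function of $\nu$, and (3) remains valid on the disc. Each $s_t^w$ maps the disc into the right halfplane, so Schwarz's Lemma gives

$$\Big|\frac{s_t^w(z)}{s_t^w(\nu)}-1\Big|\le\frac1{20}\quad\text{if } |z-\nu|\le\frac{\rho_w(\nu)}{50},\qquad\text{and}\qquad\Big|\frac{d}{d\nu}\log s_t^w(\nu)\Big|\le\frac2{\rho_w(\nu)}.\tag{4}$$

Now suppose that $w_j\ge1$ for $j\in T_0$, and fix $y\in\operatorname{int}F$. We put $u_t:=a_t/s_t(y)$, $H:=\sum_tw_tu_tu_t'$, and

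$$|\xi|_H:=\Big(\sum_tw_t|u_t'\xi|^2\Big)^{1/2},\qquad |\xi|_*:=|H^{-1}\xi|_H,\qquad B:=\{\xi\in\mathbb C^n\mid\|\xi\|_y\le1/10\}.$$

By (2) and the Cauchy–Schwarz inequality,

$$\|\xi\|_y\le|\xi|_H,\qquad\Big|\sum_tw_te_tu_t\Big|_*\le\Big(\sum_tw_t|e_t|^2\Big)^{1/2}\quad\text{for } e\in\mathbb C^T.\tag{5}$$

**Lemma 2.1** *Let the functions $g_t$ be holomorphic, with $|1+dg_t/dv|\le1/2$, on the closed disc $|v|\le1/10$. Let $G(\xi):=\sum_tw_tg_t(u_t'\xi)u_t$. Then:*

*(i) $|\xi-\zeta|_H\le2|G(\xi)-G(\zeta)|_*$ on $B$. So $G$ maps $\operatorname{int}B$ biholomorphically onto an open set.*

*(ii) If $\|\xi^0\|_y\le1/20$ and $\delta:=|G(\xi^0)-zc|_*\le1/50$, then $zc\in G(\operatorname{int}B)$ and $|G^{-1}(zc)-\xi^0|_H\le2\delta$.*

*(iii) Suppose that $g_t(v)=(\tilde w_t/w_t)/(1+v)$, with $\tilde w>0$. If a point $\xi^0$ as in (ii) exists for each $z$ with $|z-\nu|<\rho$, where $\rho\le1$, then $\rho_{\tilde w}(\nu)\ge\rho$.*

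**Proof.** The functions $v+g_t(v)$ are $\frac12$-Lipschitz. By (5), the map

$$\xi\mapsto\xi+H^{-1}(G(\xi)-zc)=H^{-1}\Big(\sum_tw_t\big(u_t'\xi+g_t(u_t'\xi)\big)u_t-zc\Big)$$

is $\frac12$-Lipschitz on $B$ for $|\cdot|_H$. This gives (i). Under the assumptions of (ii), the ball $|\xi-\xi^0|_H\le2\delta$ lies in $\operatorname{int}B$ and is mapped into itself, so it contains a fixed point.

In (iii), $y+G^{-1}(zc)$ is holomorphic in $z$, has slacks with positive real part, and solves (3) for $\tilde w$. It is real for real $z$, because $G$ is injective and commutes with conjugation. So it extends $x_{\tilde w}$. ■

Since $0.9^{-2}-1<0.24$, the lemma applies to $1/(1+v)$, to its Taylor polynomials of degree at least 1, and to $\theta/(1+v)$ with $|\theta-1|\le1/60$.

**Lemma 2.2** *Let $\nu\ge1$ and $\sum_tw_t\le W$.*

*(i) If $w_j\ge1$ for $j\in T_0$, then $\rho_w(\nu)\ge1/(50\sqrt W)$.*

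*(ii) If $w\ge\mathbf 1$ and $|z-\nu|\le\rho_w(\nu)/50$, then $\|\log s^w(z)-\log s^w(\nu)\|\le3\sqrt W\,|z-\nu|$.*

*(iii) If $\|\omega-\mathbf 1\|\le1/4$, then $\rho_\omega(\nu)\ge50^{-20}\rho_{\mathbf 1}(\nu)$.*

**Proof.** Take $y=x_w(\nu)$ and $g_t(v)=1/(1+v)$. Then $G(0)=\nu c$, so $|c|_*\le\sqrt W$ by (5). Lemma 2.1(iii) with $\xi^0=0$ gives (i). By (4) and Lemma 2.1(i), $|x_w(z)-y|_H\le2\sqrt W|z-\nu|$. This gives (ii), because $|\log(1+v)|\le\frac{20}{19}|v|$ for $|v|\le\frac1{20}$.

For (iii), divide the segment from $\mathbf 1$ to $\omega$ into 20 equal parts, and multiply the weights and $c$ by $4/3$. Consecutive weights then satisfy $w,\tilde w\ge\mathbf 1$ and $\|\tilde w-w\|\le1/60$. Take $y=x_w(\nu)$, $g_t$ as in Lemma 2.1(iii), and $\xi^0=x_w(z)-y$ for $|z-\nu|<\rho_w(\nu)/50$. By (3), (4) and (5), $|G(\xi^0)-zc|_*\le\frac{20}{19}\cdot\frac1{60}<\frac1{50}$. Hence $\rho_{\tilde w}(\nu)\ge\rho_w(\nu)/50$. ■

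**Lemma 2.3** *Let $|z-\nu|\le\min\{\rho_w(\nu),\rho_{\tilde w}(\nu)\}/50$ and $\ell:=\log s^{\tilde w}(z)-\log s^w(z)$.*

*(i) If $\tilde w\ge w\ge\mathbf 1$, then $\|\ell\|^2\le2\sum_t(\tilde w_t-w_t)$.*

*(ii) If $w=\mathbf 1$ and $\|\tilde w-\mathbf 1\|\le1/4$, then $\|\ell\|\le1$.*

**Proof.** Write $s=s^w(z)$ and $\tilde s=s^{\tilde w}(z)$. Subtracting the two equations (3) and multiplying by the conjugate of $x_w(z)-x_{\tilde w}(z)$, we obtain

$$\sum_tw_t\frac{|s_t-\tilde s_t|^2}{s_t\tilde s_t}=\sum_t(\tilde w_t-w_t)\frac{\overline{\tilde s_t-s_t}}{\tilde s_t}.\tag{6}$$

Let $d_t:=|s_t-\tilde s_t|/|s_t\tilde s_t|^{1/2}=|2\sinh(\ell_t/2)|$. By (4), the arguments of $s_t$ and $\tilde s_t$ have modulus at most $0.051$. So the real part of the left side of (6) is at least $0.99\|d\|^2$. Moreover,

$$d_t^2=4\sinh^2(\operatorname{Re}\ell_t/2)+4\sin^2(\operatorname{Im}\ell_t/2)\ge0.99|\ell_t|^2.$$

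Each fraction on the right side of (6) has real part at most 1, and (i) follows. Its modulus is $d_t|s_t/\tilde s_t|^{1/2}\le d_t(1+d_t)$. So in case (ii) we have $0.99\|d\|^2\le\frac14(\|d\|+\|d\|^2)$, which gives $\|d\|<1/2$. ■

**Lemma 2.4** *Let $f$ be a smooth real function with $|f^{(j)}|\ge A>0$ on an interval of length $l$. If $f$ differs there by at most $\delta$ from a polynomial of degree less than $j$, then $l\le2j(\delta/A)^{1/j}$.*

**Proof.** The $j$-th finite difference of $f$ with step $l/j$ has modulus at least $A(l/j)^j$ and at most $2^j\delta$. ■

We shall also use a consequence of Milnor's bound [11, Theorem 3]. A compact subset of $\mathbb R^{n+1}$ defined by weak polynomial inequalities whose degrees add up to at most $D$ has at most $(D+2)^{n+1}$ connected components.

## 3 Superfluous constraints and the tube radius

Lemma 2.2(i) bounds $1/\rho_w$ pointwise by $50\sqrt W$. The average is much smaller.

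**Proposition 3.1** *Let $w>0$ and $W\ge\sum_{t\in T}w_t\big/\min_{j\in T_0}w_j$. Then, for every $c$,*

$$\int_1^2\frac{d\nu}{\rho_w(\nu)}\le\Delta\,(Cn\log W)^{3n+5}.$$

**Proof.** We may assume that $\min_{j\in T_0}w_j=1$. Note that $W\ge k>n$. Let $\eta:=1/(200n)$.

*Step 1: a partition of $[1,2]$.* For $\nu,\tilde\nu\in[1,2]$, let $s,\tilde s$ be the slack vectors, and put $\lambda=w/(\nu s)$ and $\tilde\lambda=w/(\tilde\nu\tilde s)$. By (3), $(s-\tilde s)'(\lambda-\tilde\lambda)=0$. Hence $\tilde s'\lambda\le s'\lambda+\tilde s'\tilde\lambda\le2W$, and so $\tilde s_j/s_j\le R:=4W$ for $j\in T_0$. Thus the functions $\varphi_j(x):=s_j(x)/s_j^w(1)$, $j\in T_0$, take values in $[1/R,R]$ on this part of the path.

Cover $F$ by $\Delta$ simplices contained in $F$. For each $\nu$, choose one that contains $x=x_w(\nu)$, and write $x=\sum_{i=0}^n\beta_ix^i$ as a convex combination of its vertices. Put $\gamma_i:=\beta_i\max_j\varphi_j(x^i)$. Then $0\le\gamma_i\le R$ and $\varphi_j(x)=\sum_iq_{ji}\gamma_i$, where the numbers $q_{ji}\in[0,1]$ depend only on the simplex.

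Let $\theta:=\eta/(2(n+1)R)$. Divide $[0,R]$ into $[0,\theta]$ and at most $Cn\log W$ intervals whose endpoints have ratio at most $1+\eta/2$. Classify $\nu$ by its simplex and by the intervals containing $\gamma_0,\dots,\gamma_n$. There are at most $\Delta(Cn\log W)^{n+1}$ classes. If $x$ and $\tilde x$ come from the same class, then

$$|\varphi_j(\tilde x)-\varphi_j(x)|\le\tfrac\eta2\varphi_j(x)+(n+1)\theta\le\eta\,\varphi_j(x),$$

so $\|\tilde x-x\|_x\le\eta$.

*Step 2: an algebraic model for one class.* Fix a class $E$ and a point $y\in x_w(E)$. As in Lemma 2.2, $|c|_*\le\sqrt W$. Choose $n$ of the vectors $u_t$ whose determinant has the largest modulus, and change coordinates so that they become the unit vectors. Cramer's rule gives $\|\xi\|_\infty\le\|\xi\|_y\le n\|\xi\|_\infty$.

Let $d$ be the least integer with $2^d\ge2\sqrt W/\eta$, so that $d\le C\log W$. Let $G$ and $\tilde G$ be the maps of Lemma 2.1 for $1/(1+v)$ and for $\sum_{i=0}^d(-v)^i$, respectively. By (5),

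$$|G-\tilde G|_*\le10^{-d}\sqrt W\le\eta/2\quad\text{on }B.\tag{7}$$

Put $\xi(z):=\tilde G^{-1}(zc)$ whenever $zc\in\tilde G(\operatorname{int}B)$. By Lemma 2.1(ii) with $\xi^0=x_w(\nu)-y$, the point $\xi(\nu)$ is defined for $\nu\in E$ and belongs to the real cube $Q:=[-2\eta,2\eta]^n\subset\operatorname{int}B$.

*Step 3: large derivatives are rare.* For $\tau\ge1$, $1\le i\le n$ and $1\le j\le d$, let

$$Z_{ij}:=\{\nu\in[1,2]\mid\nu c\in\tilde G(Q),\ |\xi_i^{(j)}(\nu)|\ge j!\,\tau^j\}.$$

Let $\Gamma$ be the Jacobian determinant of $\tilde G$, which does not vanish on $Q$. We have $\xi^{(1)}=P_1(\xi)/\Gamma(\xi)$, where $P_1$ and $\Gamma$ are polynomial of degree at most $nd$. By induction, $\xi^{(j)}=P_j(\xi)/\Gamma(\xi)^{2j-1}$ with $\deg P_j\le(2j-1)nd$. Therefore $Z_{ij}$ is the projection of the compact set

$$\{(\xi,\nu)\in Q\times[1,2]\mid\tilde G(\xi)=\nu c,\ \ P_{j,i}(\xi)^2\ge(j!\,\tau^j)^2\,\Gamma(\xi)^{4j-2}\}.$$

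This set is defined by weak inequalities whose degrees add up to at most $10nd^2$. By Milnor's bound, $Z_{ij}$ is a union of at most $(12nd^2)^{n+1}$ intervals. On each of them $|\xi_i|\le1$, so Lemma 2.4 and $j!\ge(j/3)^j$ bound its length by $6/\tau$. Hence $Z:=\bigcup_{i,j}Z_{ij}$ has measure at most $6nd(12nd^2)^{n+1}/\tau$.

*Step 4: small derivatives give a large radius.* Let $\nu\in E\setminus Z$, and let $\pi$ be the Taylor polynomial of degree $d$ of $\xi$ at $\nu$. For $|z-\nu|\le\eta/\tau$ we have $\|\pi(z)\|_\infty\le2\eta+\sum_{j\ge1}\eta^j\le4\eta$, so $\|\pi(z)\|_y\le1/50$.

The function $\tilde G(\pi(z))-zc$ vanishes to order $d+1$ at $\nu$, and its norm $|\cdot|_*$ is at most $5\sqrt W$ on that disc. By Schwarz's Lemma and (7),

$$|G(\pi(z))-zc|_*\le5\sqrt W\,2^{-d-1}+\eta/2\le2\eta\qquad\text{for }|z-\nu|\le\eta/(2\tau).$$

Lemma 2.1(iii) now gives $\rho_w(\nu)\ge1/(400n\tau)$.

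*Step 5: integration.* Adding over the classes, we see that for $\tau\ge1$ the set $\{\nu\in[1,2]\mid1/\rho_w(\nu)>400n\tau\}$ has measure at most $A/\tau$, where

$$A:=\Delta(Cn\log W)^{n+1}\cdot6nd\,(12nd^2)^{n+1}.$$

It is empty for $\tau\ge\sqrt W$, by Lemma 2.2(i). So the integral is at most $400n(1+A\log W)$, which gives the stated bound. ■

## 4 Upper bounds for the number of iterations

From now on, $p:=2r+2$. For a holomorphic map $f(\alpha)=\sum_{i\ge1}f_i\alpha^i$ with values in $\mathbb C^T$, define $\kappa(f)\in\mathbb R^T$ by

$$\kappa_t(f):=\max_{1\le i\le r}|f_{i,t}|^{1/i}.$$

Clearly $\kappa(f+g)\le\kappa(f)+\kappa(g)$.

**Lemma 4.1** *If $\|f(\alpha)\|_\infty\le1$ and $\|f(\alpha)\|\le e$ for $|\alpha|\le h$, then $\|\kappa(f)\|_p\le e^{2/p}/h$.*

**Proof.** Cauchy's inequalities give $h^i|f_{i,t}|\le1$, and $p/i\ge2$ for $i\le r$. By Parseval's identity,

$$\sum_t(h\kappa_t(f))^p\le\sum_t\sum_i(h^i|f_{i,t}|)^2\le e^2.\qquad ■$$

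Given $\nu$, we write $f_w(\alpha):=\log s^w(\nu/(1-\alpha))-\log s^w(\nu)$.

**Lemma 4.2** *At a pair in $\mathcal N(1/4)$ with $\nu=1/\mu$, the predictor step length is at least $1/(100\|\mathbf 1+\kappa(f_\omega)\|_p)$.*

**Proof.** Along the predictor curve, $s_t$ and $\lambda_t$ are multiplied by $\exp(f_{\omega,t})$ and $(1-\alpha)\exp(-f_{\omega,t})$, respectively. Let $U_t$ and $V_t$ be the Taylor polynomials of degree $r$ of these factors. They do not change if $f_{\omega,t}$ is truncated at degree $r$.

Put $K_t:=1+\kappa_t(f_\omega)$. The truncation has modulus at most 1 for $|\alpha|\le1/(2K_t)$. By Cauchy's inequalities, $|U_t|\le2\exp(1)$ and $|V_t|\le3\exp(1)$ for $|\alpha|\le1/(4K_t)$. On this disc, $R_t:=U_tV_t-(1-\alpha)$ has modulus at most 46. It vanishes to order $r+1$ at 0, so $|R_t|\le46(4K_t|\alpha|)^{r+1}$.

For $0\le\alpha\le1/(100\|K\|_p)$ we obtain $\|R\|\le46(4\alpha\|K\|_p)^{r+1}<0.08$. The vector of normalized products on the arc is $\omega+\omega R/(1-\alpha)$, and its distance from $\mathbf 1$ is less than $1/2$. Slacks and multipliers remain positive by continuity. ■

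Applying Proposition 3.1 only with $w=\mathbf 1$ would leave a power of $\log m$ in Theorem 1.1(i). To avoid it, we approach the central path through a sequence of paths in which the facets have decreasing weights.

**Proposition 4.1** *Let $J$ be the least integer with $4^J\ge m$, and let $N_j:=\Delta\,(Cn(j+\log k))^{3n+5}$. Then*

$$I_r(F,m)\le C\,m^{1/p}\sum_{j=0}^J\min\big\{2^{-j/(r+1)}N_j,\ N_j^{\,r/(r+1)}\big\}.\tag{8}$$

**Proof.** After scaling $c$ and $\lambda$, the initial value of $\mu$ is 1. We must count the iterates with $\nu\in[1,2)$.

For $0\le j<J$, let $w^j_t:=1+m4^{-j}/k$ if $t\in T_0$, and $w_t^j:=1$ otherwise. Let $w^J:=\mathbf 1$. Each $w^j$ has total weight at most $2m$, and Proposition 3.1 applies to it with $W=2k4^j$. Define the 1-Lipschitz functions

$$h_0:=\rho_{w^0},\qquad h_j:=\min\{\rho_{w^{j-1}},\rho_{w^j}\}\quad(1\le j\le J).$$

Then $\int_1^2d\nu/h_j\le N_j$. We also put

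$$e_j:=\sqrt m\,\min\{2^{-j},h_j\},\qquad\Psi:=\sum_{j=0}^Je_j^{2/p}/h_j .$$

By Lemma 2.2(i) and $2^J<2\sqrt m$, we have $e_j\ge1/71$. Hence $\Psi\ge1/(9h_j)$ for every $j$. The term $j=0$ shows that $\Psi\ge m^{1/p}$.

Consider an iterate with $\nu\in[1,2)$, and decompose

$$f_\omega=f_{w^0}+\sum_{j=1}^J(f_{w^j}-f_{w^{j-1}})+(f_\omega-f_{\mathbf 1}).$$

Call these terms $f^0,\dots,f^{J+1}$. If $j\le J$ and $|\alpha|\le h_j/200$, then $|\nu/(1-\alpha)-\nu|\le h_j/50$. On this disc we have three estimates:

- $\|f^j\|_\infty\le1$, by (4);
- $\|f^j\|\le C\sqrt m\,h_j$, by Lemma 2.2(ii);
- $\|f^j\|\le C\sqrt m\,2^{-j}$. For $j\ge1$ this follows from Lemma 2.3(i), as $\sum_t(w_t^{j-1}-w_t^j)\le m4^{1-j}$. For $j=0$ it follows from the previous estimate.

So Lemma 4.1 gives $\|\kappa(f^j)\|_p\le Ce_j^{2/p}/h_j$.

For the last term, (4) and Lemmas 2.2(iii) and 2.3(ii) give $\|f^{J+1}\|_\infty\le1$ and $\|f^{J+1}\|\le2$ on a disc of radius $h_J/C$. Hence $\|\kappa(f^{J+1})\|_p\le C/h_J$. Altogether,

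$$\|\mathbf 1+\kappa(f_\omega)\|_p\le C\Psi(\nu).$$

By Lemma 4.2, the iteration increases $\nu$ by at least $\delta:=1/(C\Psi(\nu))$. We may take $C\ge18$ here, so that $\delta\le h_j(\nu)/2$ for all $j$. Then $\Psi\ge\Psi(\nu)/3$ on $[\nu,\nu+\delta]$, and the integral of $\Psi$ over this interval is at least $1/(3C)$. These intervals do not overlap, and all but the last lie in $[1,2]$. So the number of iterations is at most $1+C\int_1^2\Psi$.

Finally, $e_j^{2/p}/h_j$ is the minimum of $m^{1/p}2^{-j/(r+1)}h_j^{-1}$ and $m^{1/p}h_j^{-r/(r+1)}$. Integrating, with Jensen's inequality for the second expression, we obtain (8). ■

**Proof of the upper bounds in Theorem 1.1.** The sum in (8) has at most $C\log m$ terms, each at most $\Delta(Cn\log m)^{3n+5}$. This proves (ii).

For (i), let $D$ be the right side of (1) and $j_0:=\lceil\log_2D\rceil\le C_n\log k$. For $j\le j_0$, the second entry of the minimum is at most $C_nD^{r/(r+1)}(\log k)^{3n+5}$. For $j=j_0+i$ with $i\ge1$, the first entry is at most

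$$C_nD^{r/(r+1)}\,2^{-i/(r+1)}(i+\log k)^{3n+5}.$$

Summing, we obtain at most $C_{n,r}D^{r/(r+1)}(\log k)^{3n+6}$. ■

**Corollary 4.1** *If $F$ and its dimension vary with $m$, and $k=o(\log m/\log\log m)$, then $I_1(F,m)\le m^{1/4+o(1)}$.*

**Proof.** Since $n<k$, (1) gives $\Delta(Cn\log m)^{3n+6}=\exp(O(k\log\log m))$. Now apply Theorem 1.1(ii). ■

## 5 A lower bound from strongly redundant constraints

Both lower bounds use the following form of dual feasibility. For a strictly feasible pair $(x,\lambda)$, with $\nu=1/\mu$, and any $\hat x\in\mathbb R^n$,

$$\nu\,c'(x-\hat x)=\sum_{t\in T}\omega_t\Big(1-\frac{s_t(\hat x)}{s_t(x)}\Big).\tag{9}$$

If $\hat x\in F$, the term with index $t$ is at most $\omega_t$.

**Proposition 5.1** *Let $c\ne0_n$ and $m\ge2k$. One can add $m-k$ strongly redundant constraints to the facet inequalities of $F$ so that, from some point of the central path, the method of order $r$ needs at least $C_r^{-1}(m/k)^{1/p}$ iterations to halve $\mu$.*

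**Proof.** Let $M:=\lfloor(m-k)/2\rfloor\ge m/8$. After scaling $c$, we have $c'x=My(x)+\text{const}$, where $y$ is affine and $y(F)=[-1,1]$. Add $M$ copies of each of the constraints $2\pm y(x)\ge0$, and one further copy if $m-k$ is odd. Put

$$\phi(y):=\frac1{2+y}-\frac1{2-y},\qquad Y(\mu):=\mu-\sqrt{\mu^2+4}.$$

For $\mu\in[2,4]$ we have $Y\in[-1,0]$ and $\phi(Y)=\nu$.

Let $(x,\lambda)\in\mathcal N(1/2)$ with $\mu\in[2,4]$, and write $y=y(x)$. The sum of the $\omega_t$ over each group of $M$ copies differs from $M$ by at most $\sqrt M/2$. Taking $\hat x\in F$ with $y(\hat x)=Y$ in (9), we obtain

$$M\phi(Y)(y-Y)\le M\phi(y)(y-Y)+\sqrt M\,|y-Y|+\tfrac32(k+1).$$

Since $d\phi/dy\le-1/2$, it follows that $|y-Y|\le C\sqrt{k/M}$.

The function $Y$ is analytic and is not a polynomial. So $|Y^{(r+1)}|\ge C_r^{-1}$ on some subinterval of $[2,4]$ that depends only on $r$. Along a predictor arc, $y$ is a polynomial of degree at most $r$ in $\mu$. By Lemma 2.4, one arc covers a length at most $C_r(k/M)^{1/p}$ of that subinterval. Starting from the central point with $\mu=4$, the arcs must cover all of it. ■

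This completes the proof of Theorem 1.1(i).

## 6 A lower bound in terms of the number of facets

Let $\Pi_N:=\operatorname{conv}\{(i/N,\,i^2/N^2)\mid i=0,\dots,N\}$.

**Proposition 6.1** *Suppose that an affine map $y(\cdot)$ sends $F$ onto $\Pi_N$, where $N$ exceeds a suitable absolute constant. Then*

$$I_r(F,m)\ge C_r^{-1}\,m^{1/p}N^{r/(r+1)}\qquad\text{for all }m\ge C_rk^2N^2.$$

*If $F=\Pi_N$, the same bound holds for all $m\ge C_rN^2$.*

**Proof.** *Step 1: a planar path.* The lower edges of $\Pi_N$ have slacks

$$l_i(y)=y_2-\frac{2i+1}Ny_1+\frac{i(i+1)}{N^2}\quad(0\le i<N),\qquad\text{with}\quad l_{i+1}-l_i=\frac2N\Big(\frac{i+1}N-y_1\Big).\tag{10}$$

Let $\hat\sigma$ consist of these $N$ edge inequalities, the upper edge inequality $y_2\le y_1$, and $M:=10^4N^2$ copies of $y_2\le100$. Let $Y(\nu)$ be its central path for the objective $-(M/100)y_1$.

We first show that this path stays near the lower boundary. Suppose that $i/N\le Y_1\le(i+1)/N$, and put $\delta:=l_i(Y)$. By (10), $l_{i\pm j}(Y)\ge\delta+j(j-1)/N^2$ and $l_{i\pm1}(Y)\le\delta+2/N^2$, whenever these edges exist. Applying (9) with the comparison point $(Y_1,Y_2-\delta)$ gives

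$$\frac{M\delta}{100}\le\sum_j\frac{\delta}{l_j(Y)}\le3+2N^2\delta .$$

So $\delta\le N^{-2}$, and two consecutive lower edges have slacks adding up to at most $4/N^2$. Differentiating (10) for these two edges, we get

$$\Big|\frac{dY_1}{d\nu}\Big|\le\frac{2V(\nu)}N,\qquad\text{where } V(\nu):=\max_i\Big|\frac d{d\nu}\log l_i(Y(\nu))\Big|.\tag{11}$$

Next we show that the path moves. For $\hat y\in\Pi_N$, (9) gives

$$\nu(\hat y_1-Y_1)\le\gamma(\hat y_2-Y_2)+\frac1{50N},\qquad\text{where }\gamma:=\frac{100}{100-Y_2}\in[1,1.02].$$

Recall that $Y_2\ge Y_1^2$. For $\nu=1$, take $\hat y=(\frac12,\frac14+\frac1{4N^2})$. If $Y_1\ge0.7$, we obtain $(Y_1-\frac12)^2\le\frac1{4N^2}+\frac1{50N}$, which is false. For $\nu=2$, take $\hat y=(1,1)$. Then $(1-Y_1)(2-1.02(1+Y_1))\le\frac1{50N}$, which forces $Y_1>0.8$. So $Y_1(2)-Y_1(1)\ge0.1$, and (11) yields

$$\int_1^2V\ge N/20 .$$

*Step 2: many intervals on which the path is not polynomial.* By Lemma 2.2(i), the tube radius of $Y$ is at least $1/(CN)$. So $V\le CN$ by (4), and $V\ge N/40$ on a subset of $[1,2]$ of measure at least $1/C$.

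Take $\nu_0$ in this subset and an index $i$ attaining $V(\nu_0)$. Put $h:=1/(C_0N)$, where $C_0$ is a large absolute constant. Parametrize $\mu=(1+h\zeta)/\nu_0$, and define

$$f(\zeta):=\frac{l_i(Y(1/\mu))}{l_i(Y(\nu_0))},\qquad g(\zeta):=\frac{1+h\zeta}{f(\zeta)} .$$

These are the normalized slack and multiplier of edge $i$. By (4), $f$ is holomorphic on the unit disc. If $N\ge80$, then

$$f(0)=1,\qquad|f-1|\le\frac1{20},\qquad|f^{(1)}(0)|\ge\frac1{40C_0},\qquad0\le h\le\frac1{80C_0}.$$

By Montel's Theorem, the pairs $(f,h)$ with these properties form a compact family. For none of them are $f$ and $g$ both polynomials, since $f$ would then be $1$ or $1+h\zeta$, and so $|f^{(1)}(0)|\le h$. By compactness and Cauchy's inequalities, one of $|f^{(r+1)}|$ and $|g^{(r+1)}|$ is at least $C_r^{-1}$ on a subinterval of $[-\frac12,\frac12]$ of length $C_r^{-1}$.

Call the corresponding interval of values of $\mu$ *critical*. Varying $\nu_0$, we find at least $N/C$ disjoint critical intervals in $[\frac12,1]$, provided that $N$ is large.

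*Step 3: the description of $F$.* Take the $k$ facet inequalities and

$$q:=\lfloor(m-k)/(M+N+1)\rfloor$$

copies of $\hat\sigma$ composed with $y(\cdot)$. Complete the system with copies of $0_n'x\ge-1$ until it has $m$ inequalities. Let $c'x=-q(M/100)y_1(x)+\text{const}$. The assumption on $m$ ensures that $q\ge k^2$, that $q\ge m/(CN^2)$, and that $q$ is as large as we need in terms of $r$.

Let $(x,\lambda)\in\mathcal N(1/2)$, and write $y=y(x)$ and $Y=Y(1/\mu)$. Let $S$ index the constraints in the $q$ copies of $\hat\sigma$. For $t\in S$, let $1+v_t$ be the ratio of the slack at $Y$ to the slack at $y$. Put $\theta:=\|v\|_\infty$, so that $\|v\|\ge\sqrt q\,\theta$. We claim that $\theta\le4/\sqrt q$.

Suppose that $\theta>0$. The point $y+(Y-y)/\theta$ satisfies $\hat\sigma$, so it is the image of some $\tilde x\in F$. Put $\hat x:=x+\theta(\tilde x-x)$. Then $y(\hat x)=Y$, and each facet inequality contributes at most $\frac32\theta$ to (9). The trivial inequalities contribute nothing. The left side of (9) equals $-\sum_{t\in S}v_t/(1+v_t)$, by equation (3) for $Y$. Therefore

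$$\frac{\|v\|^2}{1+\theta}\le\sum_{t\in S}\frac{v_t^2}{1+v_t}\le\sum_{t\in S}(1-\omega_t)v_t+\frac32k\theta\le2\|v\|.$$

Hence $\sqrt q\,\theta\le2(1+\theta)$, and the claim follows.

*Step 4: counting the arcs.* The mean of the $\omega_t$ over the $q$ copies of an edge differs from 1 by at most $1/(2\sqrt q)$. Consider, on a critical interval, the slack of the chosen edge and the mean multiplier of its copies, normalized as in Step 2. By the claim, they differ from $f$ and $g$ by at most $C/\sqrt q$.

Along a predictor arc, both are polynomials of degree at most $r$ in $\zeta$. By Lemma 2.4, an arc covers at most a fraction $C_rq^{-1/p}<1$ of any critical interval. In particular, it meets at most two of them. Starting from the central point with $\mu=1$, the method therefore needs at least

$$C_r^{-1}Nq^{1/p}\ge C_r^{-1}m^{1/p}N^{r/(r+1)}$$

iterations to halve $\mu$.

If $F=\Pi_N$, the separate facet inequalities can be omitted. The term $\frac32k\theta$ then disappears, and $q\ge k^2$ is not needed. ■

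We use the following deformed products of Bach, Disser, Huiberts and Mosis [2, Theorem 3.6]. For every $d\ge1$ and every positive multiple $K$ of 4, there is a $2d$-dimensional polytope with $dK$ facets which has an affine image equal to $\Pi_N$, with $N=K^d-1$.

**Proof of Theorem 1.1(iii).** Take $d=\lfloor n/2\rfloor$ and the largest admissible $K$ with $dK+2\le k$. If $n$ is odd, take the product of the polytope with a segment. Then $k^d/C_n\le N\le k^d$, so $k^2N^2\le k^{n+2}$ and Proposition 6.1 applies. ■

**Corollary 6.1** *(i) For infinitely many $m$ there is a polytope $F$ with at most $\log_2m$ facets such that $I_1(F,m)\ge C^{-1}\sqrt{m/\log m}$.*

*(ii) For each $r$ and infinitely many $m$ there is a polygon $F$ such that $I_r(F,m)\ge C_r^{-1}\sqrt m$.*

**Proof.** For (i), take $K=4$, so that $k=4d$ and $N=4^d-1$, and apply Proposition 6.1 with $m=\lceil Ck^2N^2\rceil$. For (ii), take $F=\Pi_N$ and $m=\lceil C_rN^2\rceil$. ■

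## 7 Conclusion

For the predictor-corrector methods considered here, the worst-case cost of excess information is controlled by the feasible set. On full-dimensional polytopes, the number of Mizuno–Todd–Ye iterations needed to halve the gap behaves as follows:

- (A) If $F$ is fixed, the worst case has order exactly $m^{1/4}$. It is attained with constraints that are superfluous in every sense of [7].
- (B) If $F$ has $o(\log m/\log\log m)$ facets, the worst case is $m^{1/4+o(1)}$.
- (C) If $F$ may have $\log_2m$ facets, the worst case is $m^{1/2-o(1)}$ for infinitely many $m$.

For fixed $F$, a predictor of order $\lceil\log m\rceil$ needs only a polylogarithmic number of iterations, without identifying any redundant constraint.

Multiplied by $\lceil\log_2(1/\varepsilon)\rceil$, the upper bounds apply to a reduction of the gap by any factor $\varepsilon\in(0,1)$. The lower bounds concern one halving, and we do not claim that this product is optimal. Two other questions remain open: the factor $\log\log m$ between (B) and (C), and the corresponding law for semi-infinite systems whose feasible set is not polyhedral.

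## References

[1] Allamigeon, X., Dadush, D., Loho, G., Natura, B., and Végh, L.A., 2022, Interior point methods are not worse than simplex. arXiv:2206.08810.

[2] Bach, E., Disser, Y., Huiberts, S., and Mosis, N., An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648. Preliminary version in *Proceedings of SODA 2026*.

[3] Dedieu, J.-P., Malajovich, G., and Shub, M., 2005, On the curvature of the central path of linear programming theory. *Foundations of Computational Mathematics*, **5**, 145-171.

[4] De Loera, J.A., Sturmfels, B., and Vinzant, C., 2012, The central curve in linear programming. *Foundations of Computational Mathematics*, **12**, 509-540.

[5] Deza, A., Nematollahi, E., Peyghami, R., and Terlaky, T., 2006, The central path visits all the vertices of the Klee–Minty cube. *Optimization Methods and Software*, **21**, 851-865.

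[6] Deza, A., Nematollahi, E., and Terlaky, T., 2008, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, **113**, 1-14.

[7] Goberna, M.A., Jornet, V., and Molina, M., 2006, Excess information in parametric linear optimization. *Optimization*, **55**, 555-568.

[8] Karwan, M., Lotfi, V., Telgen, J., and Zionts, S., 1983, *Redundancy in Mathematical Programming*. (Berlin: Springer).

[9] Lee, Y.T. and Sidford, A., 2014, Path finding methods for linear programming. In: *Proceedings of FOCS 2014*, 424-433.

[10] McMullen, P., 1970, The maximum numbers of faces of a convex polytope. *Mathematika*, **17**, 179-184.

[11] Milnor, J., 1964, On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, **15**, 275-280.

[12] Mizuno, S., Todd, M.J., and Ye, Y., 1993, On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, **18**, 964-981.

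[13] Monteiro, R.D.C., Adler, I., and Resende, M.G.C., 1990, A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Mathematics of Operations Research*, **15**, 191-214.

[14] Mut, M. and Terlaky, T., 2014, A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. *Optimization Online*, preprint 4494.

[15] Monteiro, R.D.C. and Tsuchiya, T., 2008, A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. *Mathematical Programming*, **115**, 105-149.

[16] Sonnevend, G., Stoer, J., and Zhao, G., 1991, On the complexity of following the central path of linear programs by linear extrapolation II. *Mathematical Programming*, **52**, 527-553.

[17] Yomdin, Y., 1987, Volume growth and entropy. *Israel Journal of Mathematics*, **57**, 285-300.
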